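\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\R{\mathbb{R}}
\def\op{\mathrm{op}}
\def\pL{\preceq_{\mathrm L}}
\def\pU{\preceq_{\mathrm U}}
\def\pB{\preceq_{\mathrm B}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{A trichotomy for pairwise complementarity conditions in games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We classify the complementarity conditions that guarantee a pure Nash equilibrium, among those that compare a player's payoffs at two ordered profiles of the opponents, pass to sublattices, and allow the extreme strategies to become optimal. For finite games there are exactly three maximal conditions, each an explicit ordinal condition on four strategies. Two of them yield equilibria on complete lattices when best responses are nonempty and chain-subcomplete. The third yields equilibria of finite games, and of continuous games on compact distributive lattices, through Brouwer's theorem. Under the third condition, finding an equilibrium is PPAD-hard.
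\end{abstract}
\keywords{Complementarities, Quasisupermodularity, Nash equilibrium, Fixed point}

\section{Introduction}
Two decisions are complements if raising one makes it more attractive to raise the other. When all the decisions in a game are related in this way, one expects an equilibrium in pure strategies, even without convexity. Topkis \cite{Top79} proves this for supermodular payoffs with increasing differences. Vives \cite{Viv90}, Milgrom and Roberts \cite{MR90} and Zhou \cite{Zho94} develop the theory.

The hypothesis on the payoffs has been weakened many times. Milgrom and Shannon \cite{MS94} use quasisupermodularity and the single crossing property. Agliardi \cite{Agl00} uses pseudo-supermodularity. Building on LiCalzi and Veinott \cite{LV92,Vei92} and on a selection theorem of Kukushkin \cite{Kuk13a}, Yu \cite[Thm.~4.5]{Yu24} obtains an equilibrium from meet-superextremality and modular-crossing. The proofs in this line extract an increasing map from the best responses and apply Tarski's theorem \cite{Tar55}. Each result leaves open how much further the hypothesis can be weakened.

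We answer this question for all conditions that share three formal features with those just cited (Definition \ref{df:condition}). Such a condition compares a player's payoff functions at two ordered profiles of the opponents, is inherited by sublattices, and lets the largest or the least strategy become the unique best response. It may be cardinal or ordinal, and it may involve any number of strategies. Theorem \ref{thm:three} shows that it guarantees an equilibrium in all finite games if and only if it implies one of three explicit conditions, which we call \emph{lower}, \emph{upper} and \emph{balanced}. To decide this, it suffices to test two-player games with at most four strategies per player.

None of the three conditions provides an increasing selection of best responses. The lower and the upper conditions are dual to each other, and they have a purely order-theoretic existence theorem (Theorem \ref{thm:lower}). The balanced condition is self-dual, and its existence theorem rests on Brouwer's theorem (Theorem \ref{thm:balanced}). This difference is intrinsic. A condition guarantees equilibria on complete lattices, for arbitrary sets of players with nonempty chain-subcomplete best responses, exactly when it implies the lower or the upper condition (Theorem \ref{thm:two}). For every other condition that guarantees equilibria in finite games, finding one is PPAD-hard (Theorem \ref{thm:hard}). We also determine the two weakest substitutes for quasisupermodularity under the single crossing property (Corollary \ref{cor:sc}).

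Necessary and sufficient conditions are known for the monotonicity of one agent's optimal choice. See \cite{MS94,LV92,Sha95,Kuk13b} for Veinott's set orders and their variants, and Che, Kim and Kojima \cite{CKK} for the weak set order. The latter work obtains equilibria from a fixed point theorem in the tradition of Smithson \cite{Smi71}. Remark \ref{rk:orders} compares these orders with our conditions. On the topological side, Barmak, Mrozek and Wanner \cite{BMW20} prove a Lefschetz theorem for correspondences on finite posets whose values are acyclic and nested along the order. Balanced best responses need have neither property, but we use the same standard tools, namely order complexes and carriers.

Section \ref{sec:conditions} introduces the conditions and compares them with earlier ones. Section \ref{sec:max} proves a descent lemma and deduces the existence of a maximum. Section \ref{sec:existence} contains the existence theorems, and Section \ref{sec:class} their converses.

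\subsection*{Notation and conventions}
Lattices are nonempty, and \emph{increasing} means order-preserving. The opposite of a poset $X$ is $X^{\op}$. We fix a chain $C$ of payoff values with at least two elements, for instance $\R$. For $f:X\to C$, put $[f\ge c]:=\{x\in X\mid f(x)\ge c\}$. A subset of a complete lattice is \emph{chain-subcomplete downwards} (resp.\ \emph{upwards}) if it contains the infimum (resp.\ supremum) of each of its nonempty chains. It is \emph{chain-subcomplete} if it is both.

For $x,y$ in a lattice, $\langle x,y\rangle$ is the sublattice $\{x\wedge y,x,y,x\vee y\}$. We write $D=\{0,a,b,1\}$ for the four-element lattice with $a\wedge b=0$ and $a\vee b=1$. The automorphism of $D$ exchanging $a$ and $b$ is denoted by $\iota$. All equilibria are in pure strategies.

\section{Variants of complementarity}\label{sec:conditions}
We first specify the conditions to be classified. Below, one should read $f$ as a player's payoff against a lower profile of the opponents, and $g$ as the payoff against a higher one.

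\begin{df}\label{df:condition}
A \emph{complementarity condition} $\preceq$ assigns to every lattice $X$ a binary relation on the maps $X\to C$, subject to the following axioms.
\begin{enumerate}
\item[(C1)] If $f\preceq g$ on $X$ and $j:Y\to X$ is an injective lattice homomorphism, then $f\circ j\preceq g\circ j$.
\item[(C2)] If $f\preceq g$, then $f\preceq f$ and $g\preceq g$.
\item[(C3)] If $X$ is finite and $f_k\preceq f_k$ for $k=1,\dots,n$, then there are $h^-,h^+:X\to C$ with $h^-\preceq f_k\preceq h^+$ for all $k$, such that $\argmax h^-=\{\min X\}$ and $\argmax h^+=\{\max X\}$.
\end{enumerate}
For a poset $T$, a map $u:X\times T\to C$ \emph{satisfies} $\preceq$ if $u(\cdot,t)\preceq u(\cdot,t')$ for all $t\le t'$. We say that $\preceq$ \emph{implies} $\preceq'$ if $f\preceq g$ always entails $f\preceq' g$.
\end{df}
Transitivity is not assumed. Axiom (C2) is a normalization, since a pair violating it cannot occur in a map satisfying $\preceq$.

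Recall from \cite{Yu24} that $f$ is \emph{meet-superextremal} if $f(x\wedge y)<f(x)$ implies $f(x\vee y)\ge f(x)\wedge f(y)$. A map $u:X\times T\to C$ is \emph{modular-crossing} if, for $x<x'$ and $t<t'$, the inequality $u(x,t)\le u(x',t)$ implies $u(x,t')\le u(x',t')$. It has the \emph{single crossing property} if, in addition, the same implication holds with strict inequalities.

\begin{eg}
Let $C=\R$. Require $f$ and $g$ to be supermodular, or to have a fixed one of the weaker properties in \cite[Def.~2.1]{Yu24}, such as quasisupermodularity, pseudo-supermodularity or meet-superextremality. Require also increasing differences, single crossing or modular-crossing from $f$ to $g$. Every such choice is a complementarity condition. For (C3), take large multiples of the supermodular functions $h^+(x)=\#\{z\mid z\le x\}$ and $h^-(x)=\#\{z\mid z\ge x\}$. By contrast, the upper-crossing property of \cite{Yu24} is not inherited by sublattices, so it lies outside our classification.
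\end{eg}

\begin{df}\label{df:three}
Let $f,g:X\to C$. A pair $(x,y)\in X^2$ is a \emph{reversal} of $(f,g)$ if $x$ maximizes $f$ on $\langle x,y\rangle$, $y$ maximizes $g$ on $\langle x,y\rangle$, and
\[f(x\wedge y)<f(x),\qquad g(x\vee y)<g(y).\]
It is \emph{strict} if moreover $f(y)<f(x)$ and $g(x)<g(y)$. We write
\begin{enumerate}
\item $f\pL g$ (the \emph{lower condition}) if every reversal has $f(x)=f(y)$;
\item $f\pU g$ (the \emph{upper condition}) if every reversal has $g(x)=g(y)$;
\item $f\pB g$ (the \emph{balanced condition}) if every reversal satisfies at least one of
\begin{gather}
f(x)=f(y)=f(x\vee y),\label{eq:B1}\\
g(x)=g(y)=g(x\wedge y),\label{eq:B2}\\
f(x)=f(y)\quad\text{and}\quad g(x)=g(y).\label{eq:B3}
\end{gather}
\end{enumerate}
\end{df}
A reversal never has $x\le y$, and it is strict if $y<x$. All three conditions exclude strict reversals. They differ in the ties that they allow.

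The three relations are reflexive and satisfy (C1). They satisfy (C3) because there is no reversal when $g$ is increasing or $f$ is decreasing. Thus they are complementarity conditions. Replacing $X$ by $X^{\op}$ and $(f,g)$ by $(g,f)$ exchanges $\pL$ with $\pU$ and preserves $\pB$.

We apply the same terms to subsets $A,A'\subset X$, through their indicator functions. So a reversal of $(A,A')$ is a pair $(x,y)\in A\times A'$ with $x\wedge y\notin A$ and $x\vee y\notin A'$. The relation $A\pL A'$ (resp.\ $A\pU A'$) says that every reversal has $y\in A$ (resp.\ $x\in A'$). The relation $A\pB A'$ says that every reversal has
\begin{equation}\label{eq:Bsets}
\{y,x\vee y\}\subset A\quad\text{or}\quad\{x,x\wedge y\}\subset A'\quad\text{or}\quad\{x,y\}\subset A\cap A'.
\end{equation}
A correspondence $R:T\to2^X$ \emph{satisfies} one of these relations if $R(t)$ is so related to $R(t')$ for all $t\le t'$.

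\begin{lm}\label{lm:argmax}
If $u:X\times T\to C$ satisfies $\pL$, $\pU$ or $\pB$, then the correspondence $R(t)=\argmax u(\cdot,t)$ satisfies the same condition.
\end{lm}
\begin{proof}
Let $t\le t'$, $f=u(\cdot,t)$ and $g=u(\cdot,t')$. A reversal $(x,y)$ of $(R(t),R(t'))$ is a reversal of $(f,g)$. Moreover, $f(z)=f(x)$ means $z\in R(t)$, and $g(z)=g(y)$ means $z\in R(t')$.
\end{proof}

\begin{eg}\label{eg:distinct}
None of the three conditions implies another. Each of the following pairs of subsets of $D$ has exactly one reversal, which is $(a,b)$ or $(b,a)$.
\[\begin{array}{cc|ccc}
A&A'&\pL&\pU&\pB\\\hline
\{a,b\}&\{a\}&\text{yes}&\text{no}&\text{no}\\
\{a\}&\{a,b\}&\text{no}&\text{yes}&\text{no}\\
\{a,b,1\}&\{a\}&\text{yes}&\text{no}&\text{yes}\\
\{a\}&\{0,a,b\}&\text{no}&\text{yes}&\text{yes}
\end{array}\]
\end{eg}

\begin{rk}\label{rk:orders}
A correspondence is weakly ascending in the sense of \cite{Vei92,Kuk13a} exactly when $(R(t),R(t'))$ has no reversal for $t<t'$. This is the property used in \cite[Thm.~4.5]{Yu24}. If the maximizers on every sublattice increase in the weak set order, as in \cite{CKK}, then looking at $\langle x,y\rangle$ shows that every reversal satisfies \eqref{eq:B3}. Hence both settings lie in the intersection of our three conditions.
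\end{rk}

The lower condition suggests the following weakening of meet-superextremality.
\begin{df}
A map $f:X\to C$ is \emph{weakly meet-superextremal} if
\[f(x\wedge y)<f(x)\ \text{ and }\ f(y)<f(x)\quad\Longrightarrow\quad f(x\vee y)\ge f(y).\]
It is \emph{weakly join-superextremal} if it is weakly meet-superextremal on $X^{\op}$.
\end{df}

\begin{lm}\label{lm:weak}
If $u:X\times T\to C$ is modular-crossing and every $u(\cdot,t)$ is weakly meet-superextremal, then $u$ satisfies $\pL$.
\end{lm}
\begin{proof}
Let $t<t'$, $f=u(\cdot,t)$ and $g=u(\cdot,t')$. If a reversal had $f(y)<f(x)$, then $f(x\vee y)\ge f(y)$. Modular-crossing would give $g(x\vee y)\ge g(y)$, a contradiction.
\end{proof}

\begin{eg}\label{eg:noselection}
Let $X=T=D$. For $t=0,a,b,1$, let the values of $u(\cdot,t)$ at $(0,a,b,1)$ be respectively
\[(0,1,1,0),\qquad(0,2,1,1),\qquad(0,1,2,1),\qquad(0,1,1,2).\]
Then $u$ has the single crossing property, and every $u(\cdot,t)$ is weakly meet-superextremal. The sets of maximizers are $\{a,b\}$, $\{a\}$, $\{b\}$, $\{1\}$. They admit no increasing selection.
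\end{eg}

\section{Existence of maximum}\label{sec:max}
In view of Example \ref{eg:noselection}, we need a substitute for increasing selections. Say that an element $z$ of a lattice $X$ \emph{caps} a subset $A$ if either $z\in A$, or $x\wedge z\in A$ for every $x\in A$. A largest element of $X$ caps every subset.

\begin{lm}\label{lm:descent}
Let $X$ be a complete lattice and $T$ a poset. Let $R:T\to2^X$ satisfy $\pL$. Assume that every value of $R$ is chain-subcomplete downwards and has a maximal element. Let $t\in T$.
\begin{enumerate}
\item\label{it:limit} The set of elements that cap $R(t)$ is chain-subcomplete downwards.
\item\label{it:step} Suppose that $z\notin R(t)$ and that $z$ caps $R(s)$ for all $s\le t$. Then there is $z'<z$ in $R(t)$ that caps $R(s)$ for all $s\le t$.
\end{enumerate}
\end{lm}
\begin{proof}
\ref{it:limit}. Let $K$ be a nonempty chain of elements that cap $R(t)$. If every element of $K$ lies above an element of $K\cap R(t)$, then $\inf K=\inf(K\cap R(t))\in R(t)$. Otherwise, there is $k_0\in K$ such that $K_0:=\{k\in K\mid k\le k_0\}$ is disjoint from $R(t)$. For every $x\in R(t)$, the chain $\{x\wedge k\mid k\in K_0\}$ then lies in $R(t)$. So does its infimum, which is $x\wedge\inf K$.

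\ref{it:step}. Let $e$ be a maximal element of $R(t)$, and put $z':=e\wedge z$. As $z$ caps $R(t)$ without belonging to it, one has $z'\in R(t)$ and $z'<z$. Fix $s\le t$. There are three cases.
\begin{itemize}
\item Suppose $z\in R(s)$. Then $z'\in R(s)$, since otherwise $(z,z')$ would be a reversal of $(R(s),R(t))$ violating $\pL$.
\item Suppose $z\notin R(s)$ and $e\in R(s)$. Then $z'\in R(s)$, because $z$ caps $R(s)$.
\item Suppose $z,e\notin R(s)$, and let $x\in R(s)$. By $\pL$, the pair $(x,e)$ is not a reversal, so $x\wedge e\in R(s)$ or $x\vee e\in R(t)$. In the latter case $x\le e$ by maximality. Thus $x\wedge e\in R(s)$ in either case. Since $z$ caps $R(s)$, one gets $x\wedge z'=(x\wedge e)\wedge z\in R(s)$.
\end{itemize}
In each case $z'$ caps $R(s)$.
\end{proof}

\begin{thm}\label{thm:max}
Let $X$ be a complete lattice, and let $f:X\to C$ be weakly meet-superextremal. Assume that for every $c\in f(X)$, the set $[f\ge c]$ is chain-subcomplete downwards and has a maximal element. Then $f$ attains its maximum.
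\end{thm}
\begin{proof}
Define $R:f(X)^{\op}\to2^X$ by $R(c)=[f\ge c]$. We check that $R$ satisfies $\pL$. Let $c\ge c'$ in $f(X)$, and let $(x,y)$ be a reversal of $(R(c),R(c'))$. If $y\notin R(c)$, then $f(y)$ and $f(x\wedge y)$ are both less than $c\le f(x)$. Hence $f(x\vee y)\ge f(y)\ge c'$, contrary to $x\vee y\notin R(c')$.

The set of elements that cap every $R(c)$ contains $\max X$. By Lemma \ref{lm:descent} \ref{it:limit} and Zorn's lemma, it has a minimal element $z$. Suppose that $f(z)<c$ for some $c\in f(X)$. Lemma \ref{lm:descent} \ref{it:step} gives $z'<z$ in $R(c)$ that caps $R(c'')$ for all $c''\ge c$. It also caps the other values of $R$, since it belongs to them. This contradicts the minimality of $z$.
\end{proof}

\section{Existence of Nash equilibria}\label{sec:existence}
\subsection*{Model}
\begin{df}
A \emph{game} consists of a nonempty set $N$ of players and, for every $i\in N$, a lattice $S_i$ of strategies and a payoff function $u_i:S\to C$, where $S=\prod_jS_j$. Put $S_{-i}=\prod_{j\ne i}S_j$. The game is \emph{finite} if $N$ and all $S_i$ are finite. It \emph{satisfies} $\preceq$ if every $u_i:S_i\times S_{-i}\to C$ does.
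\end{df}
The best response correspondence of player $i$ is $R_i(t)=\argmax u_i(\cdot,t)$, for $t\in S_{-i}$. A \emph{Nash equilibrium} is a profile $s\in S$ with $s_i\in R_i(s_{-i})$ for all $i$.

\subsection*{The lower and the upper conditions}
\begin{thm}\label{thm:lower}
Consider a game satisfying $\pL$ (resp.\ $\pU$). Assume that for every $i\in N$,
\begin{enumerate}
\item $S_i$ is a complete lattice;
\item every value of $R_i$ is chain-subcomplete downwards (resp.\ upwards) and has a maximal (resp.\ minimal) element.
\end{enumerate}
Then the game has a Nash equilibrium.
\end{thm}
\begin{proof}
By duality, we treat only $\pL$. By Lemma \ref{lm:argmax}, Lemma \ref{lm:descent} applies to every $R_i$. Let
\[Z:=\{z\in S\mid z_i\text{ caps }R_i(t)\text{ for all }i\in N\text{ and all }t\le z_{-i}\}.\]
This set contains $\max S$. Let $K\subset Z$ be a nonempty chain, and let $z=\inf K$. If $t\le z_{-i}$, then $k_i$ caps $R_i(t)$ for every $k\in K$. By Lemma \ref{lm:descent} \ref{it:limit}, so does $z_i$. Hence $z\in Z$.

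By Zorn's lemma, $Z$ has a minimal element $z$. Suppose $z_i\notin R_i(z_{-i})$ for some $i$. Lemma \ref{lm:descent} \ref{it:step} gives $z_i'<z_i$ that caps $R_i(t)$ for all $t\le z_{-i}$. Lowering the $i$-th coordinate only removes requirements on the other coordinates. Thus $(z_i',z_{-i})\in Z$, a contradiction.
\end{proof}

\begin{cor}\label{cor:weak}
Assume that for every $i\in N$,
\begin{enumerate}
\item $S_i$ is a complete lattice, and $u_i:S_i\times S_{-i}\to C$ is modular-crossing;
\item every $u_i(\cdot,t)$ is weakly meet-superextremal;
\item every nonempty set $[u_i(\cdot,t)\ge c]$ is chain-subcomplete downwards and has a maximal element.
\end{enumerate}
Then the game has a Nash equilibrium.
\end{cor}
\begin{proof}
By Theorem \ref{thm:max}, every $R_i(t)$ is a nonempty upper level set. Apply Lemma \ref{lm:weak} and Theorem \ref{thm:lower}.
\end{proof}

Theorem \ref{thm:max} and Corollary \ref{cor:weak} weaken the complementarity hypothesis of \cite[Cor.~3.4, Thm.~4.5]{Yu24}. They ask more of the level sets, since Yu only needs chains to have infima within a level set. Both requirements hold under the usual order upper semicontinuity, which makes the level sets chain-subcomplete.

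\subsection*{The balanced condition}
\begin{thm}\label{thm:balanced}
Every finite game satisfying $\pB$ has a Nash equilibrium.
\end{thm}

For a finite poset $E$, let $|E|$ be its order complex, the polyhedron whose simplices are the nonempty chains of $E$. An increasing map $p$ induces a simplicial map $|p|$. We use the following standard facts; see \cite[Secs.~9, 10]{Bjo95} for the first three and \cite{Kul97} for the last.
\begin{enumerate}
\item[(T1)] The projections induce a homeomorphism $|E\times E'|\cong|E|\times|E'|$. In particular, $|\{0,1\}^d|=[0,1]^d$, and every facet of this cube is a subcomplex.
\item[(T2)] If $p,q:E\to E'$ are increasing and $p\le q$, then $|p|$ and $|q|$ are homotopic.
\item[(T3)] (Carrier lemma.) Assign to every simplex $\varphi$ of a finite complex a nonempty contractible subspace $W(\varphi)$ of a space $W$, with $W(\varphi')\subset W(\varphi)$ whenever $\varphi'$ is a face of $\varphi$. Then some continuous map from the complex to $W$ sends every $\varphi$ into $W(\varphi)$.
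\item[(T4)] (Poincar\'e--Miranda form of Brouwer's theorem.) Let $F:[0,1]^d\to\R^d$ be continuous. If, for every $k$, one has $F_k\le0$ on $\{z_k=0\}$ and $F_k\ge0$ on $\{z_k=1\}$, then $F$ has a zero.
\end{enumerate}

In the next three lemmas, $X$ is a finite lattice, $T$ is a finite poset, and $R:T\to2^X$ has nonempty values and satisfies $\pB$. Its graph $\Gamma=\{(t,x)\mid x\in R(t)\}$ carries the product order, and $p:\Gamma\to T$ is the projection.

Enumerate $X$ so that $x$ comes before $x'$ whenever $x<x'$. Let $m(t)$ be the first element of $R(t)$. The selection $m$ need not be increasing, but its joins along chains remain best responses.

\begin{lm}\label{lm:join}
For every nonempty chain $\tau\subset T$, the element $J(\tau):=\bigvee_{t\in\tau}m(t)$ belongs to $\bigcup_{t\in\tau}R(t)$.
\end{lm}
\begin{proof}
We use induction on the size of $\tau$, the case of a singleton being clear. Choose $t\in\tau$ such that $x:=m(t)$ comes as early as possible. Put $\tau'=\tau\setminus\{t\}$ and $y=J(\tau')$. Then $J(\tau)=x\vee y$. By induction, $y\in R(s)$ for some $s\in\tau'$. If $x\le y$, we are done, so assume $x\not\le y$.

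Since $m(s)\le y$, one has $x\ne m(s)$, so $x$ comes strictly before $m(s)$. Thus $x\notin R(s)$. The element $x\wedge y$ comes strictly before $x$, so it lies in neither $R(s)$ nor $R(t)$.

Suppose that $x\vee y$ also lies in neither set. If $t<s$, then $(x,y)$ is a reversal of $(R(t),R(s))$. If $s<t$, then $(y,x)$ is a reversal of $(R(s),R(t))$. In either case, the first two alternatives in \eqref{eq:Bsets} fail because the join and the meet lie outside both sets. The third fails because $x\notin R(s)$. This contradicts $\pB$.
\end{proof}

\begin{lm}\label{lm:contractible}
Let $\tau\subset T$ and $\kappa\subset X$ be chains. If $E:=\Gamma\cap(\tau\times\kappa)$ is nonempty, then $|E|$ is contractible.
\end{lm}
\begin{proof}
Two incomparable elements of $E$ have the form $(t,x)$ and $(t',y)$, with $t<t'$ and $y<x$. Their meet and join in the lattice $\tau\times\kappa$ are $(t,y)$ and $(t',x)$. If neither were in $E$, then $(x,y)$ would be a reversal of $(R(t),R(t'))$ violating \eqref{eq:Bsets}. Hence $E$ contains the meet or the join of any two of its elements.

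Let $e$ be a minimal element of $E$, and let $\gamma\in E$. If $\gamma\wedge e\in E$, then $e\le\gamma$. It follows that $\gamma\vee e\in E$ in all cases. The increasing map $\gamma\mapsto\gamma\vee e$ lies above both the identity and the constant map $e$. By (T2), the identity of $|E|$ is null-homotopic.
\end{proof}

Lemma \ref{lm:section} is the topological replacement for an increasing selection.
\begin{lm}\label{lm:section}
There is a continuous map $\sigma:|T|\to|\Gamma|$ such that $|p|\circ\sigma$ maps every closed simplex of $|T|$ into itself.
\end{lm}
\begin{proof}
A simplex of the barycentric subdivision of $|T|$ is a sequence $\varphi=(\tau_0\subset\dots\subset\tau_k)$ of nonempty chains of $T$. The set $\kappa=\{J(\tau_0),\dots,J(\tau_k)\}$ is a chain of $X$. Put
\[W(\varphi):=|\Gamma\cap(\tau_k\times\kappa)|.\]
This space is nonempty by Lemma \ref{lm:join} and contractible by Lemma \ref{lm:contractible}. Passing to a face of $\varphi$ can only shrink $\tau_k$ and $\kappa$. By (T3), there is a continuous map $\sigma$ sending every $\varphi$ into $W(\varphi)$.

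A closed simplex $|\tau|$ of $|T|$ is the union of the simplices $\varphi$ with $\tau_k\subset\tau$. For each of these, $|p|$ maps $W(\varphi)$ into $|\tau|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balanced}]
We first replace each parameter set by a cube. Let $T_i$ be the lattice of all subsets of $S_{-i}$. The correspondence $t\mapsto R_i(\sup t)$ on $T_i$ has nonempty values. It satisfies $\pB$ by Lemma \ref{lm:argmax}, because $\sup:T_i\to S_{-i}$ is increasing. Let $\Gamma_i\subset T_i\times S_i$ be its graph, and let $\sigma_i:|T_i|\to|\Gamma_i|$ be given by Lemma \ref{lm:section}.

Put $\Gamma=\prod_i\Gamma_i$ and $T=\prod_iT_i\cong\{0,1\}^d$. Define increasing maps $p,q:\Gamma\to T$ as follows. For $\gamma=(t_i,x_i)_{i\in N}$, let
\[p(\gamma)_i=t_i,\qquad q(\gamma)_i=\{s\in S_{-i}\mid s\le x_{-i}\}.\]
By (T1), the product of the $\sigma_i$ is a continuous map $\sigma:[0,1]^d\to|\Gamma|$, and $|p|\circ\sigma$ maps every facet of the cube into itself. Since $|q|\circ\sigma$ takes values in the cube, (T4) applies to $|p|\circ\sigma-|q|\circ\sigma$. Hence there is $\omega\in|\Gamma|$ with $|p|(\omega)=|q|(\omega)$.

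Let $\gamma_0<\dots<\gamma_r$ be the vertices at which $\omega$ has positive barycentric coordinates. The corresponding vertices for $|p|(\omega)$ are the $p(\gamma_j)$, and the least of them is $p(\gamma_0)$. The same holds for $q$. Therefore $p(\gamma_0)=q(\gamma_0)$. Writing $\gamma_0=(t_i,x_i)_i$, one gets $\sup t_i=x_{-i}$. Thus $x_i\in R_i(x_{-i})$ for every $i$.
\end{proof}

Corollary \ref{cor:compact} covers, in particular, continuous games on compact sublattices of Euclidean spaces.
\begin{cor}\label{cor:compact}
Let $C=\R$, and consider a game satisfying $\pL$, $\pU$ or $\pB$. Assume that for every $i\in N$,
\begin{enumerate}
\item $S_i$ is a distributive lattice with a compact topology;
\item in the product topologies, $u_i$ is upper semicontinuous on $S$, and $u_i(x,\cdot)$ is lower semicontinuous on $S_{-i}$ for every $x\in S_i$.
\end{enumerate}
Then the game has a Nash equilibrium.
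\end{cor}
\begin{proof}
For $i\in N$ and $x\in S_i$, the set $E(i,x)=\{s\in S\mid u_i(s)\ge u_i(x,s_{-i})\}$ is closed in the compact space $S$. The intersection of all these sets is the set of equilibria. So it suffices to show that any finitely many of them meet.

Given finitely many pairs $(i,x)$, restrict every player who occurs to the sublattice generated by the corresponding strategies $x$. This sublattice is finite by distributivity. Fix the strategies of the other players. By (C1), the result is a finite game satisfying the same condition. By Theorem \ref{thm:lower} or \ref{thm:balanced}, it has an equilibrium, which lies in all the given sets.
\end{proof}

\section{Classification of complementarity conditions}\label{sec:class}
We now prove the converses. Fix a complementarity condition $\preceq$ in the sense of Definition \ref{df:condition}.

\subsection*{Finite games}
\begin{thm}\label{thm:three}
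The following are equivalent:
\begin{enumerate}
\item\label{it:all} every finite game satisfying $\preceq$ has a Nash equilibrium;
\item\label{it:small} every two-player game satisfying $\preceq$, with at most four strategies per player, has a Nash equilibrium;
\item\label{it:three} $\preceq$ implies $\pL$, or it implies $\pU$, or it implies $\pB$.
\end{enumerate}
In particular, exactly three complementarity conditions are maximal under inclusion among those with property \ref{it:all}.
\end{thm}
\begin{proof}
Clearly \ref{it:all} implies \ref{it:small}. Lemma \ref{lm:test} below shows that \ref{it:small} implies \ref{it:three}. Theorems \ref{thm:lower} and \ref{thm:balanced} show that \ref{it:three} implies \ref{it:all}. The last assertion follows from Example \ref{eg:distinct}.
\end{proof}

\begin{lm}\label{lm:test}
Assume that $\preceq$ has property \ref{it:small} of Theorem \ref{thm:three}.
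\begin{enumerate}
\item\label{it:nostrict} No pair $f\preceq g$ has a strict reversal.
\item\label{it:PQ} Suppose that $\preceq$ implies neither $\pL$ nor $\pU$. Then it implies $\pB$. Moreover, there are $v,w:D\times D\to C$ satisfying $\preceq$ such that $P(t):=\argmax v(\cdot,t)$ and $Q(t):=\argmax w(\cdot,t)$ are given by
\begin{equation}\label{eq:PQ}
\begin{array}{c|cccc}
t&0&a&b&1\\\hline
P(t)&\{a,b,1\}&\{a\}&\{b\}&\{1\}\\
Q(t)&\{0\}&\{a\}&\{b\}&\{0,a,b\}
\end{array}
\end{equation}
\end{enumerate}
\end{lm}
\begin{proof}
\ref{it:nostrict}. Let $(x,y)$ be a strict reversal of $f\preceq g$. By (C1), we may restrict to $\langle x,y\rangle$. Then all maximizers of $f$ lie in $\{x,x\vee y\}$, so they are $\ge x$. All maximizers of $g$ lie in $\{y,x\wedge y\}$, so none of them is $\ge x$.

Apply (C3) to the restriction of $f$ to a two-element chain, and then to the resulting $h^+$. This gives $h^-\preceq h^+$ on $\{0,1\}$, with unique maximizers $0$ and $1$ respectively. Let $S_1=\langle x,y\rangle$ and $S_2=\{0,1\}$. Player 1 has payoff $f$ if $s_2=0$, and $g$ if $s_2=1$. Player 2 has payoff $h^+$ if $s_1\ge x$, and $h^-$ otherwise. By (C2), this game satisfies $\preceq$. At an equilibrium, $s_1\ge x$ would be equivalent both to $s_2=0$ and to $s_2=1$. This is a contradiction.

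\ref{it:PQ}. Take any $f\preceq g$ and any reversal $(x,y)$ of it with $g(x)<g(y)$. Take also any $f'\preceq g'$ and any reversal $(x',y')$ of it with $f'(y')<f'(x')$. Both exist by assumption. By Part \ref{it:nostrict}, one has $f(x)=f(y)$ and $g'(x')=g'(y')$, and both reversals consist of incomparable elements.

Identify $\langle x,y\rangle$ with $D$ so that $y=a$ and $x=b$. On $D$ one has $f=f\circ\iota$, so (C1) gives $f\preceq g\circ\iota$. Apply (C3) to $f$, $g$, $g\circ\iota$ to get $h^+$. Define $v(\cdot,t)$ to be $f$, $g$, $g\circ\iota$, $h^+$ for $t=0,a,b,1$ respectively. Then $v$ satisfies $\preceq$, and
\[\{a,b\}\subset P(0)\subset\{a,b,1\},\qquad t\in P(t)\subset\{0,t\}\ \ (t=a,b),\qquad P(1)=\{1\}.\]
Dually, identify $\langle x',y'\rangle$ with $D$ so that $x'=a$ and $y'=b$. With $h^-$ from (C3), define $w(\cdot,t)$ to be $h^-$, $f'$, $f'\circ\iota$, $g'$ for $t=0,a,b,1$ respectively. Then $w$ satisfies $\preceq$, and
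\[Q(0)=\{0\},\qquad t\in Q(t)\subset\{t,1\}\ \ (t=a,b),\qquad\{a,b\}\subset Q(1)\subset\{0,a,b\}.\]

The game on $D\times D$ with payoffs $v(s_1,s_2)$ and $w(s_2,\iota s_1)$ satisfies $\preceq$. So it has an equilibrium, that is, a profile with $s_1\in P(s_2)$ and $s_2\in Q(\iota s_1)$.
\begin{itemize}
\item If $s_1=0$, then $s_2=0$, but $0\notin P(0)$.
\item If $s_2=1$, then $s_1=1$, but $1\notin Q(1)$.
\item If $s_1\in\{a,b\}$, then $s_2=\iota s_1$ by the previous item, but $s_1\notin P(\iota s_1)$.
\end{itemize}
Thus $s_1=1$, and then $s_2=0$. So $1\in P(0)$ and $0\in Q(1)$. This means that $(x,y)$ satisfies \eqref{eq:B1} for $(f,g)$, and that $(x',y')$ satisfies \eqref{eq:B2} for $(f',g')$. Every reversal violating \eqref{eq:B3} can serve as $(x,y)$ or as $(x',y')$. Hence $\preceq$ implies $\pB$.

Finally, if $0\in P(a)$, then $(1,0)$ is a strict reversal of $(f,g)$, contrary to Part \ref{it:nostrict}. So $P(a)=\{a\}$ and $P(b)=\{b\}$. The dual argument applies to $Q$, which proves \eqref{eq:PQ}.
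\end{proof}

\subsection*{Complete lattices}
As in \cite{Yu24}, we now allow any set of players and assume no continuity in the opponents' strategies. In this setting, only two maximal conditions remain.
\begin{thm}\label{thm:two}
The following are equivalent:
\begin{enumerate}
\item\label{it:complete} every game satisfying $\preceq$, with complete strategy lattices and nonempty chain-subcomplete best response sets, has a Nash equilibrium;
\item\label{it:countable} every game satisfying $\preceq$, with at most countably many players and at most four strategies per player, has a Nash equilibrium;
\item\label{it:two} $\preceq$ implies $\pL$, or it implies $\pU$.
\end{enumerate}
\end{thm}
Given $v,w$ as in Lemma \ref{lm:test}, a \emph{$P$-player} is a player $i$ with $S_i=D$ and payoff $v(s_i,\pi(s_{-i}))$, where $\pi:S_{-i}\to D$ is increasing. We call $\pi(s_{-i})$ the player's \emph{input}. A \emph{$Q$-player} is defined in the same way from $w$. Every game made of such players satisfies $\preceq$. At an equilibrium, a $Q$-player never plays $1$, and plays the input whenever the input is not $1$.

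\begin{proof}
Clearly \ref{it:complete} implies \ref{it:countable}. By Zorn's lemma, a nonempty chain-subcomplete set has maximal and minimal elements. So \ref{it:two} implies \ref{it:complete} by Theorem \ref{thm:lower}.

Assume that \ref{it:countable} holds and \ref{it:two} fails. Then Lemma \ref{lm:test} \ref{it:PQ} applies. Take one $Q$-player, with strategy $z$, and $P$-players with strategies $x_1,x_2,\dots$. The input of the $n$-th $P$-player is
\[z\vee\bigvee_{k<n}(x_k\wedge b).\]
The input $\pi$ of the $Q$-player is the element of $D$ determined by
\[\pi\ge a\iff x_n\ge b\text{ for some }n,\qquad\pi\ge b\iff x_n\ge a\text{ for all }n.\]
All inputs are increasing. Consider an equilibrium, and recall that $z\ne1$.
\begin{itemize}
\item If $z\in\{a,b\}$, then induction gives $x_n=z$ for all $n$. So $\pi=\iota z$, and $z\notin Q(\pi)$.
\item If $z=0$ and no $x_n$ is $\ge b$, then every $P$-player has input $0$. Thus $x_n=a$ for all $n$. So $\pi=b$, and $z\notin Q(\pi)$.
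\item If $z=0$ and $x_n\ge b$ for some $n$, then the next $P$-player has input $b$. Thus $x_{n+1}=b$. So $\pi=a$, and $z\notin Q(\pi)$.
\end{itemize}
Hence there is no equilibrium, contrary to \ref{it:countable}.
\end{proof}
\begin{rk}
This counterexample has infinitely many players. We do not classify the conditions that suffice for finitely many players on infinite lattices without continuity.
\end{rk}

\subsection*{Computation}
The same two conditions mark the boundary of efficient computation.
\begin{thm}\label{thm:hard}
Assume that every finite game satisfying $\preceq$ has a Nash equilibrium.
\begin{enumerate}
\item If $\preceq$ implies $\pL$ or $\pU$, then an equilibrium of such a game can be found with a number of payoff comparisons polynomial in $\sum_i\#S_i$.
\item Otherwise, finding one is PPAD-hard, even when every player has four strategies and a payoff depending on at most two other players.
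\end{enumerate}
\end{thm}
We use the problem \textsc{Pure-Circuit}, which is PPAD-complete by Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM24}. An instance is a finite set of nodes with a set of gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. One must assign \emph{true}, \emph{false} or $\bot$ to every node, subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is true if both inputs are false, and it is false if some input is true.
\item A PURIFY gate has one input and two outputs. At least one output differs from $\bot$. If the input differs from $\bot$, then both outputs equal it.
\end{itemize}
\begin{proof}
1. By duality, assume $\pL$. Start from $\max S$ and repeat the descent step in the proof of Theorem \ref{thm:lower}. Each step needs only the best responses to the current profile, and it strictly lowers one coordinate. An equilibrium is reached in fewer than $\sum_i\#S_i$ steps.

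2. Lemma \ref{lm:test} \ref{it:PQ} applies. Encode true, false and $\bot$ by $a$, $b$ and $0$. For every node $k$, introduce a $Q$-player with strategy $z_k$. At an equilibrium, every $z_k$ lies in $\{a,b,0\}$.

For a NOR gate with inputs $j,k$ and output $l$, define the input $\pi$ of player $l$ by
\[\pi\ge a\iff z_j\ge b\text{ and }z_k\ge b,\qquad\pi\ge b\iff z_j\ge a\text{ or }z_k\ge a.\]
At an equilibrium one has $\pi\ne1$, so $z_l=\pi$ and the gate is satisfied.

For a PURIFY gate with input $j$ and outputs $k,l$, add a $P$-player with strategy $x$ and input $z_j$. Give players $k$ and $l$ the inputs $z_j\vee(x\wedge a)$ and $z_j\vee(x\wedge b)$ respectively. Consider an equilibrium. If $z_j\in\{a,b\}$, then $x=z_k=z_l=z_j$. If $z_j=0$, then $x\ne0$, so at least one of $z_k=x\wedge a$ and $z_l=x\wedge b$ is nonzero.

Thus every equilibrium solves the instance. The game has linear size and uses only the two fixed tables $v$ and $w$.
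\end{proof}

\subsection*{Substitutes for quasisupermodularity}
The classical hypotheses have two separate parts, one on each function $u(\cdot,t)$ and one on crossing. We show that equilibria beyond the lower and the upper conditions cannot be reached in this form.

For $x<x'$, the \emph{sign} of $f$ on $(x,x')$ is $+$, $0$ or $-$ according as $f(x')$ is greater than, equal to or less than $f(x)$. Call $\preceq$ \emph{split} if there are a class $\mathcal F$ of maps and a set $K$ of pairs of signs with the following two properties. First, $f\preceq g$ holds exactly when $f,g\in\mathcal F$ and, on every pair $x<x'$, the signs of $f$ and $g$ form a pair in $K$. Second, $K$ contains the pairs allowed by single crossing, which are all pairs except $(0,-)$, $(+,0)$ and $(+,-)$.

\begin{cor}\label{cor:split}
If $\preceq$ is split and every finite game satisfying it has a Nash equilibrium, then $\preceq$ implies $\pL$ or $\pU$.
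\end{cor}
\begin{proof}
Otherwise, take $v,w$ as in Lemma \ref{lm:test}. The signs of $v(\cdot,0)$ and $v(\cdot,a)$ on $(a,1)$ show that $(0,-)\in K$. The signs of $w(\cdot,a)$ and $w(\cdot,1)$ on $(0,a)$ show that $(+,0)\in K$.

Put $f=w(\cdot,a)$ and $g=v(\cdot,b)$. The element $0$ is the unique minimizer of $v(\cdot,0)$, and $v(\cdot,0)\preceq g$ has no strict reversal. Hence $0$ minimizes $g$. Dually, $1$ minimizes $f$. Every pair $x<x'$ in $D$ has $x=0$ or $x'=1$, so the signs of $(f,g)$ are never $(+,-)$. Therefore $f\preceq g$. But $(a,b)$ is a strict reversal of $(f,g)$, contrary to Lemma \ref{lm:test} \ref{it:nostrict}.
\end{proof}

Finally, the weak meet-superextremality in Corollary \ref{cor:weak} cannot be relaxed to another property inherited by sublattices.
\begin{cor}\label{cor:sc}
Let $\mathcal F$ be a class of maps from lattices to $C$. Assume that it is stable under composition with injective lattice homomorphisms and contains all maps on two-element chains. The following are equivalent:
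\begin{enumerate}
\item every finite game with the single crossing property and with all $u_i(\cdot,t)$ in $\mathcal F$ has a Nash equilibrium;
\item all members of $\mathcal F$ are weakly meet-superextremal, or all are weakly join-superextremal.
\end{enumerate}
\end{cor}
\begin{proof}
The single crossing property is preserved when the orders of all strategy lattices are reversed. So 2 implies 1 by Corollary \ref{cor:weak} and its dual.

Suppose that 2 fails. A pair violating either property is incomparable. Hence there are $f,g\in\mathcal F$ on $D$ with
\[f(a)>f(b)>f(1),\quad f(a)>f(0),\qquad g(b)>g(a)>g(0),\quad g(b)>g(1).\]
If $f(1)\ge f(0)$, consider the pair $(f,f\circ\iota)$. Failing that, if $g(0)\ge g(1)$, consider $(g\circ\iota,g)$. In these two cases, the two maps have the same sign on every comparable pair. In the remaining case, consider $(f,g)$. Here $f$ has sign $-$ on every pair $(x,1)$, and $g$ has sign $+$ on every pair $(0,x)$.

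In each case, the chosen pair has the single crossing property and has $(a,b)$ as a strict reversal. Form the game in the proof of Lemma \ref{lm:test} \ref{it:nostrict} from this pair, with $h^-$ strictly decreasing and $h^+$ strictly increasing. It meets the hypotheses in 1 and has no equilibrium.
\end{proof}

\end{document}
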